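# Privacy-preserving Distinct Counting Across Scales: Tight Bounds for Order-Invariant Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract:** An analytics system can summarize each of $n$ sets of identifiers by a flipped Bloom filter (BLIP), and later estimate how many identifiers lie in exactly $t$ of the sets. For $N$ distinct identifiers, the error guarantee of Alaggan, Cunche, and Gambs has order $N^{2/3}$, and it needs a filter length chosen from advance knowledge of $N$. We improve this rate and determine the cost of not knowing $N$ for *order-invariant* sketches, whose distribution ignores the order and repetitions of the input. Let each sketch be $\varepsilon$-differentially private with $\varepsilon$ bounded, let $\eta=(e^\varepsilon-1)/(e^\varepsilon+1)$, and let $R_\ell$ be the error required whenever $N\le 2^\ell$. For $n\ge2$, a large universe and $1\le R_\ell\le c2^\ell/\sqrt n$, such sketches can meet all the targets at once if and only if, up to a constant factor, $\sum_\ell 2^\ell/R_\ell^2\le n\eta^{2n}$. A BLIP with a non-uniform hash function attains this bound. For large $N$, the optimal error in this class is therefore $\Theta(\eta^{-n}\sqrt{N/n})$ at a known scale, and $\Theta(\sqrt k)$ times larger when $N$ is known only within a factor $2^k$.

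**Keywords:** Distinct Counting, Differential Privacy, Pan Privacy, Bloom Filters, Lower Bounds.

## 1 Introduction

Wi-Fi analytics systems count the devices seen at different places or on different days. The most informative statistics are joint ones, such as the number of devices seen on exactly $t$ of $n$ days. Computing them from raw logs means keeping a record of every device's movements. Alaggan, Cunche, and Gambs [1] showed how to avoid such logs. Each set of identifiers is accumulated in a *Pan-Private BLIP*, a Bloom filter whose bits are noisy at all times, and the $t$-out-of-$n$ counts are estimated afterwards from the $n$ filters.

Their accuracy guarantee [1, Theorem 4.4 and Lemma 4.5] has two terms. For filters of length $m$ and $N$ distinct identifiers, hash collisions contribute a bias of order $N^2/m$, and the privacy noise contributes about $\eta^{-n}\sqrt m$. The best length gives an error of about $(N\eta^{-n})^{2/3}$. However, this length depends on $N$, which is unknown when the filters are created [1, Appendix E]. A filter cannot be rebuilt later, since the identifiers are not kept.

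We address both the rate and the dependence on $N$, for privacy parameters bounded by a constant. First, we remove the bias term. From the same filters, provided that $m\ge N/4$ and that $m$ exceeds a constant multiple of $\eta^{-2n}$, all $n$ counts can be estimated with error $O(\eta^{-n}\sqrt{m/n})$.

Second, we change only the distribution of the hash function, so that one filter serves many scales. Its error is $O(\eta^{-n}\sqrt{(N/n)\ln N}\,\ln\ln N)$ for all sufficiently large $N$ below a cap $2^L$. The cap affects the memory but not this error bound.

Our main result shows that the construction is optimal among order-invariant private sketches, even those with unlimited memory. Assume $n\ge2$ and a universe of size at least $4^L$. Error targets $1\le R_\ell\le c2^\ell/\sqrt n$, for scales $N\le2^\ell$ with $\ell\le L$, can be met simultaneously exactly when a Kraft-type inequality holds, up to a constant factor:
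$$\sum_\ell \frac{2^\ell}{R_\ell^2}\;\lesssim\; n\,\eta^{2n}.$$
The scales thus compete for a single budget. In particular, no such sketch keeps an error of $O(\sqrt{N\ln N})$ at all scales as the cap grows.

Section 2 gives the background and Section 3 the multi-scale filter. Section 4 presents the estimators, and Section 5 the matching lower bound. Sections 6 and 7 discuss limitations and earlier work, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Background

We recall the counting problem (Section 2.1), the privacy model (Section 2.2) and the data structure of [1] (Section 2.3).

### 2.1 t-out-of-n Distinct Counts

Let $S_1,\dots,S_n$ be subsets of a finite universe $\mathcal U$, and let $N=|S_1\cup\dots\cup S_n|$. The *pattern* $x(u)\in\{0,1\}^n$ of an item $u$ records which sets contain it, and $|x|$ denotes Hamming weight. The goal is to estimate, in the maximum norm, the vector $\boldsymbol T=(T_1,\dots,T_n)$ with
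$$T_t=|\{u:|x(u)|=t\}|.$$
As in [1], the sets do not depend on the hash function.

### 2.2 Order-Invariant Private Sketches

**Definition 2.1 (Order-invariant private sketch).** A sketch has a public random seed, a random initial state and a randomized rule for adding an item to the state. It is *order-invariant* if, for every seed, the law of the state depends only on the set $S$ of items added so far. We write $M(S)$ for this law. The sketch is *$\varepsilon$-private* if, for every seed, set $S$, item $u$ and event $E$,
$$e^{-\varepsilon}M(S)(E)\le M(S\cup\{u\})(E)\le e^{\varepsilon}M(S)(E).$$

Order invariance is the first of the two requirements that Desfontaines, Lochbihler, and Basin [5, Definition 8] place on probabilistic cardinality estimators. We do not impose their second requirement, lossless merging. Asking the state itself to be private follows the pan-privacy model of Dwork, Naor, Pitassi, Rothblum, and Yekhanin [7].

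The set $S_i$ is summarized by an $\varepsilon_i$-private sketch, with $0<\varepsilon_i\le\varepsilon_{\max}$. The $n$ sketches share the seed, may use different algorithms, and have independent private coins. An estimator sees the seed and the $n$ final states. We put
$$\eta_i=\frac{e^{\varepsilon_i}-1}{e^{\varepsilon_i}+1},\qquad H=\prod_{i=1}^n\eta_i^{-1},$$
so that $H=\eta^{-n}$ for equal parameters. Throughout, $c$, $C$ and implied constants are positive, depend only on $\varepsilon_{\max}$, and may change from line to line.

### 2.3 Pan-Private BLIP

A Pan-Private BLIP [1, 3] with one hash function $h$ starts from independent Bernoulli$((1-\eta)/2)$ bits. To add $u$, it redraws bit $h(u)$ from Bernoulli$((1+\eta)/2)$. In [1], the values $h(u)$ are independent and uniform over $m$ positions.

The error bound of [1, Lemma 4.5], at confidence $1-\beta$, is the sum of a noise term $O(\eta^{-n}\sqrt{m\ln(1/\beta)\ln(n+1)})$ and a bias term. The latter equals $N^2/(2m)$ when the $n$ sets coincide.

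## 3 Multi-Scale Bloom Filters

### 3.1 Multi-Scale BLIP

The designer chooses nonnegative weights $w_1,\dots,w_L$ with $0<\sum_\ell w_\ell\le1$. The weight $w_\ell$ expresses the importance of the scale $N\approx2^\ell$. We smooth the weights by setting
$$v_\ell=\frac16\sum_{k=1}^L w_k2^{-|\ell-k|/2}.$$
Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, we have
$$\sum_\ell v_\ell\le1,\qquad v_\ell\ge \frac{w_\ell}6,\qquad 2^{-1/2}\le \frac{v_{\ell+1}}{v_\ell}\le2^{1/2}.\tag{1}$$

**Definition 3.1 (Multi-Scale BLIP).** The filter consists of $L$ blocks, and block $\ell$ has $m_\ell=\lfloor2^\ell v_\ell\rfloor$ positions. The hash value $h(u)$ equals any given position of block $\ell$ with probability $2^{-\ell}$. With the remaining probability it equals $\bot$, and $u$ is ignored. Hash values are independent across items. Bits are initialized and redrawn as in Section 2.3.

The filter has at most $2^L$ bits. Its layout does not depend on $n$ or on the privacy parameters.

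### 3.2 Privacy Analysis

**Lemma 3.2 (Privacy of Multi-Scale BLIP).** *Multi-Scale BLIP is order-invariant and $\varepsilon$-private.*

*Proof.* Given $h$, the bits are independent, with mean $(1+\eta)/2$ on $h(S)$ and $(1-\eta)/2$ elsewhere. One more item changes at most one mean, and $(1+\eta)/(1-\eta)=e^\varepsilon$. □

The recovery from announced intrusions in [1] acts bit by bit and does not involve the law of $h$. It leaves a filter with a smaller $\eta$, which is why we allow unequal parameters. Unlike [1, Section 3.3], we do not need to degrade all the filters to the noisiest one.

## 4 Distinct Counting

### 4.1 Estimation from One Block

Consider a block of $m$ positions with *rate* $\rho\le1/2$, meaning that an item lands on each given position with probability $\rho$. Thus $m\rho\le1$, and an ordinary BLIP is a single block with $\rho=1/m$. Put $\varphi=1-\rho$.

For $A\subseteq[n]$, let $N_A=|\bigcup_{i\in A}S_i|$. A position is missed by all the sets indexed by $A$ with probability $z_A=\varphi^{N_A}$. We estimate these probabilities without bias, take logarithms, and apply inclusion–exclusion.

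**Definition 4.1 (Block estimator).** Let $B_{ij}$ be the released bit of filter $i$ at position $j$ of the block. Define
$$y_{ij}=\frac12+\frac{1-2B_{ij}}{2\eta_i},\qquad \widehat z_A=\frac1m\sum_{j=1}^m\prod_{i\in A}y_{ij},\qquad \widehat N_A=\frac{\ln\max(\widehat z_A,2^{-9})}{\ln\varphi},$$
$$\widehat T_t=\sum_{A\subseteq[n]}(-1)^{n+t+|A|-1}\binom{|A|}{n-t}\widehat N_A .$$

This is the inclusion–exclusion baseline of [1, Section 5.1], extended to every $t$ and fed with unbiased randomized-response estimates [21]. The logarithm is that of linear counting [22]. What is new is the analysis: the large inclusion–exclusion coefficients cost nothing beyond the unavoidable noise.

**Theorem 4.2 (Error of one block).** *Let $0<\beta\le1/3$, $N\rho\le4$ and $m\ge CH^2\ln(1/\beta)$. With probability at least $1-\beta$,*
$$\|\widehat{\boldsymbol T}-\boldsymbol T\|_\infty\le \frac{CH}{\rho}\sqrt{\frac{\ln(1/\beta)}{nm}}.$$

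The proof is in Appendix A. For ordinary BLIPs the bound reads $C\eta^{-n}\sqrt{m\ln(1/\beta)/n}$. Compared with [1, Lemma 4.5], the bias term is gone and the noise term is smaller by a factor of order $\sqrt{n\ln(n+1)}$. The bound also includes the hashing fluctuation, which that lemma leaves out.

### 4.2 Upper Bound Across Scales

**Definition 4.3 (Multi-scale estimator).** Given $\beta$, call block $k$ *usable* if $m_k\ge C_0H^2\ln(1/\beta)$, for a large enough constant $C_0$. Apply the block estimator to the first usable block for which $\widehat z_{[n]}\ge1/8$. If there is none, output zero.

**Theorem 4.4 (Upper bound).** *Let $0<\beta\le1/3$. For every $\ell\le L$ with $w_\ell2^\ell\ge CH^2\ln(1/\beta)$ and all sets with $N\le2^\ell$, the multi-scale estimator satisfies, with probability at least $1-\beta$,*
$$\|\widehat{\boldsymbol T}-\boldsymbol T\|_\infty\le CH\sqrt{\frac{2^\ell\ln(1/\beta)}{n\,w_\ell}}.$$

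The proof is in Appendix B. Neither the filters nor the estimator are given $\ell$ or $N$. We can also drop the assumption of truly random hashing, which [1] describes as unrealistic (Appendix C).

**Proposition 4.5 (Limited independence).** *Theorem 4.2 holds for $\kappa$-wise independent hash values when $\kappa\ge C\ln m\,\ln(1/\beta)$. Theorem 4.4 holds when $\kappa\ge CL\ln(1/\beta)$.*

## 5 Optimality

Let $\mathcal L\subseteq\{1,\dots,L\}$. We call the targets $(R_\ell)_{\ell\in\mathcal L}$ *attainable* if there are order-invariant $\varepsilon_i$-private sketches and an estimator such that, for every $\ell\in\mathcal L$ and all sets with $N\le2^\ell$,
$$\Pr\big[\|\widehat{\boldsymbol T}-\boldsymbol T\|_\infty\le R_\ell\big]\ge2/3 .$$

**Theorem 5.1 (Attainable errors).** *Let $n\ge2$, $|\mathcal U|\ge4^L$, and $1\le R_\ell\le2^\ell/(3200\sqrt n)$ for $\ell\in\mathcal L$. Put*
$$\Sigma=\frac{H^2}{n}\sum_{\ell\in\mathcal L}\frac{2^\ell}{R_\ell^2}.$$

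1. *If $\Sigma\le c$, then Multi-Scale BLIPs attain the targets.*
2. *If the targets are attainable, then $\Sigma\le C$. This holds even if the estimator is told $\ell$.*

*Proof of part 1.* Take $w_\ell=H^22^\ell/(c\,nR_\ell^2)$ on $\mathcal L$, and zero elsewhere. These weights sum to at most one, and $w_\ell2^\ell\ge H^2/c$ on $\mathcal L$. For small $c$, Theorem 4.4 applies with $\beta=1/3$ and gives error at most $C\sqrt c\,R_\ell\le R_\ell$. □

Part 2 is proved in Appendix D. In an order-invariant sketch, adding an item is equivalent to reweighting the *initial* state. The covariance matrix of these reweightings does not depend on the data, and privacy bounds its trace. We show that accuracy at a given scale needs eigenvalues of a corresponding magnitude, so that the scales must share this trace.

**Corollary 5.2 (Cost of an unknown scale).** *Let $n\ge2$, $|\mathcal U|\ge4^L$, $k\ge1$ and $2^{L-k}\ge CkH^2$. The infimum of the $\Lambda$ for which the targets*
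$$R_\ell=\Lambda H\sqrt{2^\ell/n},\qquad L-k<\ell\le L,$$
*are attainable is $\Theta(\sqrt k)$.*

*Proof.* Here $\Sigma=k/\Lambda^2$. Since $H$ grows exponentially in $n$, we have $H^2\ge c\sqrt n$. Hence, for $\Lambda$ between two fixed multiples of $\sqrt k$, the targets lie in the range of Theorem 5.1 once $C$ is large. Apply both parts of the theorem, and note that attainability is monotone in $\Lambda$. □

The case $k=1$ shows that Theorem 4.2, with $m$ of order $N$, is optimal in this class in $N$, $n$ and the $\varepsilon_i$ simultaneously.

Without prior information, one can take $w_\ell=1/(4\ell\ln^2(\ell+1))$. For $\beta=1/3$ and all sufficiently large $N\le2^L$, the error is then
$$O\big(H\sqrt{(N/n)\ln N}\,\ln\ln N\big).$$
Conversely, fix $n\ge2$ and the $\varepsilon_i$, and let $|\mathcal U|\ge4^L$. Since $\sum_\ell1/\ell$ diverges, an error of $O(\sqrt{N\ln N})$ at all scales up to $2^L$ is not attainable with a constant independent of $L$.

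## 6 Discussion

**A single set.** The condition $n\ge2$ is necessary: for one set, an unknown scale costs no logarithmic factor. To see this, we attach a counter to the noisy table of [7].

**Proposition 6.1 (One set).** *For $\varepsilon\le\varepsilon_{\max}$, there is an order-invariant $\varepsilon$-private sketch that gives, for every $S$, an unbiased estimate of $|S|$ with variance $O(|S|/\varepsilon^2+1/\varepsilon^4)$.*

*Proof.* Keep one BLIP bit per item of $\mathcal U$, with privacy parameter $\varepsilon/2$ and corresponding value $\eta'$. Also keep a counter initialized with Laplace noise of scale $2/\varepsilon$. Whenever a bit is redrawn, add its change to the counter.

The changes telescope. The counter therefore equals the noise plus $\sum_{u\in S}(B_u-B_u^0)$, where the overwritten initial bits $B_u^0$ are independent of the current table. So the law of the state depends only on $S$.

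Adding an item to $S$ changes the law of the table by a factor of at most $e^{\varepsilon/2}$. Given the table and the $B^0_u$, it shifts the counter by at most one, which costs another factor $e^{\varepsilon/2}$. The counter divided by $\eta'$ has mean $|S|$ and variance at most $(|S|/2+8/\varepsilon^2)/\eta'^2$. □

**Weaker privacy notions.** The lower bound uses privacy only through the inequality $\chi^2(M_i(\{u\})\,\|\,M_i(\emptyset))\le4\eta_i^2/(1-\eta_i^2)$, for every seed. It therefore also applies under the corresponding Rényi privacy guarantee of order two.

**Limitations.** We prove no lower bound for algorithms whose state depends on the arrival order, or for summaries computed offline from a whole set. The filter may use up to $2^L$ bits, and we do not claim that this is optimal. As in [1], a device that belongs to several sets spends the sum of their privacy budgets.

The block estimator takes $O(nm+n2^n)$ arithmetic operations, by transforming the histogram of the released columns one coordinate at a time. This is $O(nm)$ when $\varepsilon_{\max}\le1$, since then $2^n\le H\le\sqrt m$. Our constants are not optimized, and we report no experiments.

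## 7 Related Work

The closest work is [1], which builds on the BLIP of Alaggan, Gambs, and Kermarrec [3]. Its un-flipping step is due to Alaggan, Cunche, and Minier [2], who give upper and lower bounds for incidence counts of indicator vectors of known length.

For two sets, Stanojevic, Nabeel, and Yu [20] estimate set operations from flipped Bloom filters. Pagh and Stausholm [18] note that this gives an error of about $\sqrt N$ when the filters are sized to the sets, and they give a compact sketch for symmetric differences. Hehir, Ting, and Cormode [13] merge flipped bitmaps to count unions. The vectors of counts of Peng et al. [19] handle more than two sets at the risk of a bias. Ghazi et al. [11] obtain frequency histograms by secure computation, and Dickens, Thaler, and Ting [6] obtain privacy from a secret hash function. These last two models differ from ours.

McGregor, Mironov, Pitassi, Reingold, Talwar, and Vadhan [16] prove that two-party intersection needs error $\widetilde\Omega(\sqrt N)$, and Haitner, Mazor, Silbak, and Tsfadia [12] sharpen this bound. Their results cover interactive protocols, a wider class than ours, but concern two sets at a single scale.

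Non-uniform hashing goes back to Flajolet and Martin [9]. It also appears in the multiresolution bitmaps of Estan, Varghese, and Fisk [8] and in the Bloom filters of Kreuter et al. [14]. Our filter is a weighted version of this idea. Viewing the estimator as a convolution logarithm parallels the decompounding of Buchmann and Grübel [4]. Logarithmic costs of adaptation are known in statistics from Lepski [15], and Pagh, Segev, and Wieder [17] prove a space penalty for membership filters of unknown size. We know of no earlier bound of this kind on the accuracy of private sketches.

## 8 Conclusion

Flipped Bloom filters support $t$-out-of-$n$ distinct counting with error of order $\sqrt N$, improving on $N^{2/3}$. For order-invariant private sketches of at least two sets, under the assumptions of Theorem 5.1, one inequality describes up to constants how accuracy can be distributed across scales. A BLIP with a suitable hash distribution attains it. Whether order-dependent pan-private algorithms can adapt more cheaply remains open.

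## A Proof of Theorem 4.2

Let $p$ be the least even integer with $p\ge\ln(4/\beta)$, so that $p\le5\ln(1/\beta)$. By hypothesis, $\sigma=H\sqrt{p/m}\le1$. We prove that
$$\big\|\,\|\widehat{\boldsymbol T}-\boldsymbol T\|_\infty\big\|_{L^p}\le\frac{C\sigma}{\rho\sqrt n}.\tag{2}$$
By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-p}\le\beta/4$, which gives the theorem.

### A.1 Nomenclature

Fix an integer $K\ge2$, depending only on $\varepsilon_{\max}$, such that $((1+\eta_i)/2)^K\le1/6$ for all $i$.

We multiply signed measures on $\{0,1\}^n$ by the rule $\delta_x*\delta_{x'}=\delta_{x\vee x'}$, and powers refer to this commutative product. Put
$$\nu[A]=\nu\{x:x_i=0\text{ for all }i\in A\}.$$
Then $(\nu*\nu')[A]=\nu[A]\,\nu'[A]$ and $\|\nu*\nu'\|_1\le\|\nu\|_1\|\nu'\|_1$.

For $\zeta=e^{2\mathrm i\vartheta}$ with $\vartheta\in[0,\pi]$, put $c_A=\zeta^{n-|A|}(1-\zeta)^{|A|}$. Expanding $\zeta^{|x|}=\prod_i(\zeta+(1-\zeta)(1-x_i))$ gives
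$$\Gamma(\nu):=\sum_x\nu(x)\zeta^{|x|}=\sum_Ac_A\,\nu[A].\tag{3}$$
Apply this to the sum of the $\delta_{x(u)}$ over the $N$ items. Since $\sum_Ac_A=1$, we get $\sum_tT_t\zeta^t=N-\sum_Ac_AN_A$. So for $t\ge1$, the coefficient of $\zeta^t$ in $\sum_Ac_A(\widehat N_A-N_A)$ is $T_t-\widehat T_t$. As $|\ln\varphi|\ge\rho$, it follows that
$$\|\widehat{\boldsymbol T}-\boldsymbol T\|_\infty\le\frac1{\pi\rho}\int_0^\pi|\mathcal E|\,d\vartheta,\qquad \mathcal E=\sum_Ac_A\big(\psi(\widehat z_A)-\ln z_A\big),\tag{4}$$
where $\psi(y)=\ln\max(y,2^{-9})$.

Let $X_j$ be the OR of the patterns of the items hashed to position $j$. Its law $P$ is the product of the $N$ measures $\varphi\delta_0+\rho\delta_{x(u)}$, and $P[A]=z_A$. From $\rho\le1/2$ and $N\rho\le4$ we get $z_A\ge\varphi^N\ge2^{-8}$. Each factor of $P$ has the inverse $(\delta_0-\rho\delta_{x(u)})/\varphi$, so
$$\|P^{-1}\|_1\le\varphi^{-2N}\le2^{16}.\tag{5}$$

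Let $\Xi_j$ be the signed product measure whose $i$th coordinate has mass $y_{ij}$ at $0$ and $1-y_{ij}$ at $1$. This coordinate measure has norm $1/\eta_i$. Given $h$, the $y_{ij}$ are independent with means $1-X_{ij}$. Hence the $\Xi_j$ are independent with means $\delta_{X_j}$. Put
$$\widehat P=\frac1m\sum_j\Xi_j,\qquad \overline P=\frac1m\sum_j\delta_{X_j},\qquad \gamma=\prod_i\big(1-(1-\eta_i^2)\cos^2\vartheta\big)^{1/2}.$$
Then $\widehat P[A]=\widehat z_A$ and $H\gamma\ge1$. Also $\gamma\le\exp(-cn\cos^2\vartheta)$, so
$$\int_0^\pi\gamma\,d\vartheta\le C/\sqrt n.\tag{6}$$

### A.2 Flipping Error

**Lemma A.1.** *Conditionally on $h$, for every fixed signed measure $\nu$ and every $k\ge1$,*
$$\big\|\Gamma(\nu*(\widehat P-\overline P)^k)\big\|_{L^p}\le\|\nu\|_1\,\gamma\,\big(\sqrt{2ek}\,\sigma\big)^k.$$

*Proof.* A convolution of point masses and at most $k$ of the $\Xi_j$, repetitions allowed, is a product measure. Its $i$th coordinate has masses $y$ and $1-y$, with $|2y-1|\le|y|+|1-y|\le\eta_i^{-k}$. Therefore
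$$|y+(1-y)\zeta|^2=\cos^2\vartheta+(2y-1)^2\sin^2\vartheta\le\eta_i^{-2k}\big(1-(1-\eta_i^2)\cos^2\vartheta\big).$$
Multiplying over $i$, we see that $|\Gamma|\le H^k\gamma$ on such a convolution. With $\Delta_j=\Xi_j-\delta_{X_j}$, this gives
$$|\Gamma(\nu*\Delta_{j_1}*\dots*\Delta_{j_k})|\le\|\nu\|_1(2H)^k\gamma .$$

Since $p$ is even, the $p$th absolute moment expands as an average over sequences of $2d=kp$ positions. If a position occurs exactly once, the term is linear in an independent centered $\Delta_j$ and has mean zero. The other sequences use at most $d$ distinct positions. Their number is at most $\binom md d^{2d}\le(emd)^d$ if $d\le m$, and at most $m^{2d}\le(emd)^d$ otherwise. The moment is thus at most $(ed/m)^d\big(\|\nu\|_1(2H)^k\gamma\big)^p$, as claimed. □

### A.3 Hashing Error

**Lemma A.2.** *Let $N\rho\le4$, $1\le r\le K$, $2\le p'\le Km$, and let $g:\{0,1\}^n\to\mathbb C$ satisfy $|g|\le1$. Then*
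$$\|\langle\overline P^{\,r}-P^r,g\rangle\|_{L^{p'}}\le C\sqrt{p'/m}.$$

*Proof.* The variable $F=\langle\overline P^{\,r},g\rangle$ is the average of $g(X_{j_1}\vee\dots\vee X_{j_r})$ over all $r$-tuples of positions. Moving one item from outside the block into it changes one column, and so changes $F$ by at most $2r/m$. Reveal the $N$ hash values one at a time. The Doob martingale of $F$ has increments at most $4r/m$, and its conditional variances sum to at most $N\cdot m\rho\,(2r/m)^2\le16r^2/m$.

By Freedman's inequality [10], a real martingale with increments at most $a$ and total conditional variance at most $V$ deviates by more than $y$ with probability at most $2\exp(-y^2/(2V+2ay))$. Integrating this tail for the real and imaginary parts gives
$$\|F-\mathbb EF\|_{L^{p'}}\le C\big(\sqrt{p'/m}+p'/m\big)\le C\sqrt{p'/m}.$$

It remains to bound the bias. At most a fraction $r^2/(2m)$ of the tuples repeat a position. For any other tuple, each item contributes to the OR independently with probability $r\rho$. Under $P^r$ this probability is $1-\varphi^r$, which differs by at most $r^2\rho^2/2$. Coupling the items gives
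$$|\mathbb EF-\langle P^r,g\rangle|\le r^2/m+Nr^2\rho^2\le5r^2/m.\qquad\square$$

### A.4 From Powers to the Logarithm

For $z\in[2^{-8},1]$ and every real $y$,
$$\Big|\psi(y)-\ln z-\sum_{k=1}^{K-1}\frac{(-1)^{k-1}}k\Big(\frac yz-1\Big)^k\Big|\le C|y-z|^K .$$
For $|y-z|\le2^{-9}$ this is Taylor's theorem. Otherwise it holds term by term, because $\psi$ is Lipschitz.

The polynomial above vanishes at $y=z$, so it equals $\sum_{r=1}^{K-1}a_rz^{-r}(y^r-z^r)$, with coefficients $a_r$ depending only on $K$. By (3) and $|c_A|\le2^{|A|}$,
$$|\mathcal E|\le C\sum_{r=1}^{K-1}\big|\Gamma(P^{-r}*(\widehat P^r-P^r))\big|+C\sum_A2^{|A|}|\widehat z_A-z_A|^K.\tag{7}$$

For the first sum, write
$$\widehat P^r-P^r=\sum_{k=1}^r\binom rk\overline P^{\,r-k}*(\widehat P-\overline P)^k+(\overline P^{\,r}-P^r).$$
Apply Lemma A.1 to the terms indexed by $k$, using (5), $\|\overline P\|_1=1$ and $\sigma\le1$. Apply Lemma A.2 to the last term, with $g(x)=\Gamma(P^{-r}*\delta_x)$, which is bounded by a constant by (5). Since $\sqrt{p/m}=\sigma/H\le\gamma\sigma$, we obtain
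$$\big\|\Gamma(P^{-r}*(\widehat P^r-P^r))\big\|_{L^p}\le C\gamma\sigma.\tag{8}$$

For the second sum, let $H_A=\prod_{i\in A}(1+\eta_i)/(2\eta_i)$. Then $1\le H_A\le H$ and $|\prod_{i\in A}y_{ij}|\le H_A$. For $p'\in\{p,Kp\}$,
$$\|\widehat z_A-\overline P[A]\|_{L^{p'}}\le CH_A\sqrt{p/m},\qquad \|\overline P[A]-z_A\|_{L^{p'}}\le C\sqrt{p/m}.\tag{9}$$
The first bound follows from Hoeffding's inequality given $h$, and it holds for every $h$ and every $N$. The second is Lemma A.2 with $r=1$. By the choice of $K$, the second sum in (7) has $L^p$ norm at most
$$C\Big(\frac pm\Big)^{K/2}\sum_A2^{|A|}H_A^K=C\sigma^K\prod_i\Big(\eta_i^K+2\Big(\frac{1+\eta_i}2\Big)^K\Big)\le C\sigma2^{-n}.$$
Hence $\|\mathcal E\|_{L^p}\le C\sigma(\gamma+2^{-n})$. Minkowski's inequality, (4) and (6) now give (2). □

## B Proof of Theorem 4.4

Keep $p$ as in Appendix A. By (1), the hypothesis on $w_\ell$ makes block $\ell$ usable. Let $\ell_0\le\ell$ be the first usable block. Again by (1), all blocks $k\ge\ell_0$ are usable, and
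$$m_k\ge2^{k-1}v_k\ge2^{(k-\ell_0)/2}\,m_{\ell_0}/2.\tag{10}$$
Let $\ell_1\le\ell$ be the least $k\ge\ell_0$ with $2^k\ge N$. We show that the estimator is likely to select one of the blocks $\ell_1-2$, $\ell_1-1$, $\ell_1$.

In block $\ell_1$, we have $z_{[n]}\ge(1-2^{-\ell_1})^{2^{\ell_1}}\ge1/4$. In a block $k$ with $\ell_0\le k\le\ell_1-3$, we have $N>2^{k+2}$, and we fix $2^{k+2}$ of the items. The fraction of positions missed by all items is at most the fraction missed by these. The latter has mean at most $e^{-4}$ and obeys the second bound in (9).

Thus rejecting block $\ell_1$, or accepting such a block $k$, requires a deviation of at least $1/10$. By (9), the deviation in block $k$ has $L^p$ norm at most $CH\sqrt{p/m_k}$. By Markov's inequality and (10), the probability of any of these events is at most
$$\sum_{k\ge\ell_0}(CH^2p/m_k)^{p/2}\le e^{-p},$$
when $C_0$ is large enough.

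Each usable block $k\in\{\ell_1-2,\ell_1-1,\ell_1\}$ has $N2^{-k}\le4$. By (2) and (10), except with probability $e^{-p}$, its error is at most
$$CH2^k\sqrt{\frac p{nm_k}}\le CH\sqrt{\frac{p\,2^k}{nv_k}}\le CH\sqrt{\frac{p\,2^\ell}{nw_\ell}}.$$
The last step uses (1): the ratio $2^k/v_k$ increases with $k$, and $v_\ell\ge w_\ell/6$. The total failure probability is at most $4e^{-p}\le\beta$. □

## C Proof of Proposition 4.5

Keep $P$ and $z_A$ defined by their formulas for independent hashing. Appendices A and B use the law of $h$ only through (8) and the second bound in (9), always for a set of items with $N\rho\le4$.

Expand the even moments in these bounds. Each becomes an average of terms bounded by $(CH^K)^p\le m^{Cp}$. The conditional mean of a term given $h$ depends only on which items land on which of $d\le Kp$ fixed positions. We call this information the *configuration*. Each moment bound to be proved is at least $m^{-Kp}$. It therefore suffices to show that the laws of the configuration, under $\kappa$-wise and under full independence, are within total variation $m^{-C'p}$ for a large enough constant $C'$.

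There are $\binom Nj d^j$ configurations with $j<\kappa$ items. For each of them, expand the event that no further item hits the $d$ positions by inclusion–exclusion, keeping the terms with fewer than $\kappa-j$ further items. These terms agree under both laws. By the Bonferroni inequalities, the truncation error under either law is at most
$$\rho^j\binom{N-j}{\kappa-j}(d\rho)^{\kappa-j}.$$
Summed over configurations, the errors total at most $(2Nd\rho)^\kappa/\kappa!$. Under either law, the probability of $\kappa$ or more hits is at most $(Nd\rho)^\kappa/\kappa!$.

The total variation distance is therefore at most $2(8ed/\kappa)^\kappa$. This is small enough when $\kappa\ge Cp\ln m$. For Theorem 4.4, use $m_k\le2^L$. □

## D Proof of the Lower Bound

We prove part 2 of Theorem 5.1. Let $U=|\mathcal U|$. Until Section D.4, fix $\ell\in\mathcal L$ and write $R=R_\ell$.

### D.1 A Path of Random Inputs

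Let $\mu$ be the product law on $\{0,1\}^n$ with means $q_1=q_2=1/2$ and $q_i=(1-\eta_i^2)/2$ for $i\ge3$. The sum $x_3+\dots+x_n$ has variance at most $n/4$. By Chebyshev's inequality, at most $3\sqrt n$ values carry $3/4$ of its mass. Requiring also $x_1=x_2=1$, we find $t\ge2$ with
$$\mu\{|x|=t\}\ge\frac1{16\sqrt n}.$$
Put $\chi(x)=(-1)^{|x|-t}$, which has mean zero under $\mu$. Also put
$$s=400R\sqrt n\le2^\ell/8,\qquad b=\frac{2^\ell}{16U}.$$

For $\theta\in[-1,1]$, we build the sets from two kinds of points. All the counts are independent of each other and of the seed.

- *Signal.* For each item $u$ and pattern $x$, there is a Poisson number of points $(u,x)$, with mean $s\mu(x)(1+\theta\chi(x))/U$. Each puts $u$ into the sets $S_i$ with $x_i=1$.
- *Background.* For each $u$ and $i\in\{1,2\}$, there is a Poisson number $W_{iu}$ of points, with mean $b$. Each puts $u$ into $S_i$ only.

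The total number of points is Poisson with mean at most $2^\ell/4$. Since $2^\ell\ge3200$, Chebyshev's inequality shows that it exceeds $2^\ell$ with probability at most $0.001$. Two points share an item with probability at most $(2^\ell/4)^2/(2U)\le1/32$.

Outside these events, $N\le2^\ell$ and $T_t$ is the number of signal points of weight $t$. At $\theta=-1$ this number is zero. At $\theta=1$ it is Poisson with mean at least $50R\ge50$, so it is at most $2R$ with probability at most $0.022$.

Let $f\in[0,1]$ be the probability that $\widehat T_t>R$, given the seed and the final states. The accuracy guarantee gives
$$\mathbb E_1f-\mathbb E_{-1}f\ge\tfrac13-2\big(0.001+\tfrac1{32}\big)-0.022\ge\tfrac15.\tag{11}$$

### D.2 From Insertions to the Initial State

Fix the seed. Generate final state $i$ by drawing an initial state from $M_i(\emptyset)$, independently of the input, and then adding the items of $S_i$ in a fixed order. Let
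$$Z_{iu}=\frac{dM_i(\{u\})}{dM_i(\emptyset)}-1,$$
evaluated at the initial state. It has mean zero and lies in $[e^{-\varepsilon_i}-1,\,e^{\varepsilon_i}-1]$. Hence
$$\mathbb EZ_{iu}^2\le(e^{\varepsilon_i}-1)(1-e^{-\varepsilon_i})=\frac{4\eta_i^2}{1-\eta_i^2}=:\alpha_i.\tag{12}$$

Weighting by $1+Z_{iu}$ turns the initial law into $M_i(\{u\})$. By order invariance, it turns the final law into $M_i(S_i\cup\{u\})$. So for every bounded function $g$ of final state $i$,
$$\mathbb E[gZ_{iu}\mid\text{all points}]=\int g\,dM_i(S_i\cup\{u\})-\int g\,dM_i(S_i).\tag{13}$$

The derivative of an expectation with respect to a Poisson mean is the expected effect of one extra point. An extra point $(u,x)$ amounts to the weight $\prod_i(1+Z_{iu})^{x_i}$. Since $\chi$ has mean zero,
$$\begin{aligned}\frac d{d\theta}\mathbb E_\theta f&=\frac sU\sum_u\sum_x\mu(x)\chi(x)\,\mathbb E_\theta\Big[f\prod_i(1+Z_{iu})^{x_i}\Big]\\&=\frac{(-1)^ts}{4U}\,\mathbb E_\theta\Big[f\sum_uZ_{1u}Z_{2u}D_u\Big],\end{aligned}\tag{14}$$
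where $D_u=\prod_{i\ge3}(1-2q_i-q_iZ_{iu})$.

The factors of $D_u$ are independent. By (12), the $i$th has second moment at most $\eta_i^4+q_i^2\alpha_i=\eta_i^2$. With $\eta_*=\prod_{i\ge3}\eta_i$, the Cauchy–Schwarz inequality gives
$$|\mathbb E[D_uD_{u'}]|\le\eta_*^2\qquad\text{for all }u,u'.\tag{15}$$

### D.3 Truncating the Spectrum

For $i\in\{1,2\}$, let $J_i$ be the $U\times U$ covariance matrix of $Z_i=(Z_{iu})_u$. It does not depend on $\ell$, and $\operatorname{tr}J_i\le\alpha_iU$. We now use the background to cap its large eigenvalues.

If $W_{iu}\ge1$, then $u\in S_i$ and the right side of (13) vanishes. Put
$$Z'_{iu}=Z_{iu}\,(1-W_{iu}/b).$$
It follows that, for every bounded function $g$ of final state $i$,
$$\mathbb E[gZ_i\mid\text{signal}]=\mathbb E[gZ_i'\mid\text{signal}].\tag{16}$$
The variables $1-W_{iu}/b$ are centered with variance $1/b$, and they are independent of each other and of $Z_i$. So $Z_i'$ is uncorrelated with $Z_i$. Its covariance matrix is diagonal, with entries at most
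$$\tau_{i\ell}=\frac{\alpha_i}b=\frac{16\alpha_iU}{2^\ell}.$$

Let $\Pi_i$ be the projection onto the eigenspaces of $J_i$ with eigenvalues above $\tau_{i\ell}$. Define
$$\widetilde Z_i=(I-\Pi_i)Z_i+\Pi_iZ_i'.$$
By linearity, (16) also holds with $\widetilde Z_i$ in place of $Z_i'$. The covariance matrix $\widetilde J_i$ of $\widetilde Z_i$ satisfies $0\preceq\widetilde J_i\preceq(I-\Pi_i)J_i+\tau_{i\ell}\Pi_i$. Therefore
$$\|\widetilde J_i\|_F^2\le G_{i\ell}:=\sum_\lambda\min(\lambda,\tau_{i\ell})^2,\tag{17}$$
where $\lambda$ runs over the eigenvalues of $J_i$, with multiplicity.

Given the signal, the initial states, backgrounds and update coins of different sketches are independent. Condition on the signal and on all these variables for the sketches other than the first. Then $f$ is a function of the first final state, and each $Z_{2u}D_u$ is fixed. By (16), we may replace $Z_1$ by $\widetilde Z_1$ in (14). In the same way, we may then replace $Z_2$ by $\widetilde Z_2$.

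The vectors $\widetilde Z_1$, $\widetilde Z_2$ and $(D_u)_u$ are independent, and the first two are centered. By (15) and (17),
$$\mathbb E\Big(\sum_u\widetilde Z_{1u}\widetilde Z_{2u}D_u\Big)^2=\sum_{u,u'}\widetilde J_1(u,u')\,\widetilde J_2(u,u')\,\mathbb E[D_uD_{u'}]\le\eta_*^2\sqrt{G_{1\ell}G_{2\ell}}.$$
Since $|f|\le1$, for each seed and each $\theta$ we get
$$\Big|\frac d{d\theta}\mathbb E_\theta f\Big|\le\frac{s\,\eta_*}{4U}\,(G_{1\ell}G_{2\ell})^{1/4}.$$
Integrate over $\theta\in[-1,1]$, average over the seed, and compare with (11). By Jensen's inequality and $s=400R_\ell\sqrt n$,
$$\frac1{R_\ell^2}\le\frac{10^6\,n\,\eta_*^2}{U^2}\;\mathbb E\sqrt{G_{1\ell}G_{2\ell}}.\tag{18}$$

### D.4 Summing over Scales

The thresholds $\tau_{i\ell}$ halve from one scale to the next. For each $\lambda>0$, summing two geometric series gives
$$\sum_\ell\frac{\min(\lambda,\tau_{i\ell})^2}{\tau_{i\ell}}=\sum_{\ell:\,\tau_{i\ell}\le\lambda}\tau_{i\ell}+\sum_{\ell:\,\tau_{i\ell}>\lambda}\frac{\lambda^2}{\tau_{i\ell}}\le4\lambda .$$
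Since $2^\ell=16\alpha_iU/\tau_{i\ell}$, for every seed we obtain
$$\sum_\ell2^\ell G_{i\ell}\le64\,\alpha_iU\operatorname{tr}J_i\le64\,\alpha_i^2U^2 .$$
Multiply (18) by $2^\ell$, sum over $\ell\in\mathcal L$, and apply the Cauchy–Schwarz inequality:
$$\sum_{\ell\in\mathcal L}\frac{2^\ell}{R_\ell^2}\le64\cdot10^6\,n\,\eta_*^2\,\alpha_1\alpha_2=\frac{1024\cdot10^6}{(1-\eta_1^2)(1-\eta_2^2)}\cdot\frac n{H^2}.$$
Thus $\Sigma\le C$. The function $f$ was allowed to depend on $\ell$ throughout, so the bound also holds for estimators that are told the scale. □
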